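# Optimal-order precision for the complier average causal effect in randomized experiments with bounded outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how precisely the complier average causal effect (CACE) can be estimated without assuming that compliers resemble noncompliers. We assume fair-coin assignment, monotonicity, the exclusion restriction and a bounded outcome. At every distribution whose residual outcome variances are bounded away from zero, the shortest expected length of a uniformly valid confidence interval has the order of an explicit index. The index measures how well the principal strata can be classified from covariates and outcomes. With $n$ subjects and complier share $\pi\ge 1/n$, it ranges from the instrumental variable rate $\min\{1,1/(\pi\sqrt n)\}$ down to $1/\sqrt{n\pi}$. We construct an estimator and a finite-sample interval that trim the sample using $H$ candidate scores. The interval is valid whatever the scores are. If the candidates include correct rankings of the subjects, both procedures attain the index up to a factor of order $\sqrt{\log 2H}$, which cannot in general be avoided. A large compliance effect, which biases the per-protocol estimator, turns out to carry information. It can make the CACE estimable when $\pi\ll n^{-1/2}$, even without covariates.

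## 1 Introduction

In many randomized experiments only a small share of the subjects respond to their assignment. The contrast between the arms is then heavily diluted, and attention turns to the complier average causal effect (CACE). The instrumental variable (IV) estimator of the CACE needs only monotonicity and the exclusion restriction (Angrist et al., 1996). With $n$ subjects and complier share $\pi$, its standard error has order $1/(\pi\sqrt n)$. If compliers could be recognized in both arms, the order would be $1/\sqrt{n\pi}$. Per-protocol and principal-score estimators (Ding and Lu, 2017; Deng et al., 2021) aim at the smaller order. They do so by assuming that there is no *compliance effect*, meaning no difference in mean outcome between compliers and noncompliers who have the same covariates and treatment.

Agniel, Han and Cefalu (2019) proposed a compromise: a synthetic estimator that averages such candidates with weights minimizing an estimated mean squared error (MSE). They identified estimation of the biases as the main difficulty. The combination of unbiased and possibly biased estimators has since been studied by Oberst et al. (2022), Armstrong et al. (2025) and Lin et al. (2026). This literature treats the vector of candidate estimates as the data. It leaves open how much of the gap between the two rates can be closed, from subject-level data, when nothing is assumed about the compliance effect.

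Classical efficiency theory fixes the distribution and lets $n$ grow (Frölich, 2007). In that theory, even knowing that there are no always-takers brings no gain (Kennedy and Small, 2017). Two lines of work nevertheless suggest that more is possible.

The first uses covariates to down-weight or discard subjects who are unlikely to comply (Joffe and Brensinger, 2003; Coussens and Spiess, 2021; Hazard and Löwe, 2023; Pashley et al., 2023; Abadie et al., 2024). This can change the estimand or introduce bias when effects are heterogeneous. Kennedy et al. (2020) study the classification of compliers from covariates in its own right. The second line uses the fact that the compliers' outcome densities must be nonnegative (Imbens and Rubin, 1997; Cheng et al., 2009). To our knowledge, the best precision that these two sources of information allow has not been determined.

In this paper we determine its order for experiments with fair-coin assignment and bounded outcomes, under monotonicity and the exclusion restriction. Covariates are arbitrary, always-takers are allowed, and the main results hold at every sample size.

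- We define an index $\kappa_n(P)$ from three classification problems, one for each pair of principal strata. At every law $P$ with residual variances bounded away from zero, it is the order of the shortest expected length of a uniformly valid interval (Theorem 1 and Corollary 1).
- We give a procedure that attains this order, for both interval length and root MSE, when it is supplied with scores that rank the subjects correctly. Poor scores do not affect coverage, and searching over $H$ scores costs a factor of order $\sqrt{\log 2H}$ (Theorem 2).
- That factor is unavoidable in general, until the IV rate is reached (Theorem 3).

The tools have standard sources. Two-point bounds for linear functionals go back to Donoho and Liu (1991) and Low (1997), and the distribution-specific benchmark for intervals is that of Cai et al. (2013). We bound the contribution of discarded subjects by the range of the outcome, as in Horowitz and Manski (1995), and allow for bias in the interval, as in Armstrong and Kolesár (2018). Our use of sign symmetry resembles that of Barber and Candès (2015).

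Section 2 sets out the model and the index, and Section 3 defines the procedure. Section 4 states and proves the main results. Section 5 works out two examples, and Section 6 concludes.

## 2 Framework

### 2.1 Principal strata and the CACE

We observe $n$ independent copies of $(X,Z,S,Y)$. The covariate $X$ lies in a standard Borel space $\mathcal X$. The assignment $Z$ and the treatment received $S=S(Z)$ are binary, and $Y$ is the outcome. Never-takers have $S(0)=S(1)=0$, always-takers have $S(0)=S(1)=1$, and compliers have $S(z)=z$. Let $C$ indicate a complier and suppose $\pi=P(C=1)>0$. Writing $Y(s)$ for the outcome under treatment $s$, the CACE is
$$\theta=E[Y(1)-Y(0)\mid C=1].$$

We write $W=(X,Y)$ and $\mu(f)=\int f\,d\mu$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only. Divergences always refer to laws of the observed data.

### 2.2 Assumptions

**Assumption 1 (Randomization).** $Z$ is a fair coin, independent of $X$ and of all potential treatments and outcomes.

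**Assumption 2 (Monotonicity).** $S(0)\le S(1)$.

**Assumption 3 (Exclusion restriction).** Assignment affects the outcome only through treatment, so that $Y=Y(S)$.

**Assumption 4 (Bounded outcome).** $Y(0),Y(1)\in[0,1]$.

Let $\mathcal P$ be the set of laws that satisfy Assumptions 1–4 and have $\pi>0$. *Strong monotonicity* means that, in addition, there are no always-takers.

Fix $\alpha\in(0,1/4]$. An interval $I$ is *honest* if $P\{\theta(P)\in I\}\ge1-\alpha$ for all $P\in\mathcal P$. Our benchmark is
$$\ell_n(P)=\inf\{E_P|I| : I\text{ honest}\}.$$
The infimum allows an interval designed for the particular law $P$, provided that it remains valid everywhere.

One further assumption is used only for lower bounds.

**Assumption 5 (Residual variation).** For some $\sigma>0$ and $s=0,1$, $\operatorname{var}(Y\mid X,Z=S=s)\ge\sigma^2$ almost surely.

### 2.3 Principal scores that use the outcome

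For a set $A\subset\mathcal X\times[0,1]$ define
$$\nu_s(A)=P\{C=1,\ (X,Y(s))\in A\},\qquad \lambda_s(A)=P\{S(0)=S(1)=s,\ (X,Y(s))\in A\},$$
and let $q_s=\nu_s+\lambda_s$. These measures are identified, because
$$P(S=s,W\in A\mid Z=s)=q_s(A),\qquad P(S=s,W\in A\mid Z=1-s)=\lambda_s(A).$$
The density $p_s=d\nu_s/dq_s\in[0,1]$ is the probability that a subject with $Z=S=s$ is a complier, given the covariates *and the outcome*. If compliers and noncompliers have the same conditional outcome distributions, $p_s$ depends on $x$ alone.

### 2.4 Bias-variance tradeoff in trimming

Suppose that among subjects with $S=s$ we retain only those with $W\in A$. An IV calculation on the retained subjects has noise of order $\sqrt{q_s(A)/n}$, and it misses complier mass $\nu_s(A^c)$. Put
$$k_s(A)=\sqrt{q_s(A)/n}+\nu_s(A^c),\qquad K_s=\inf_A k_s(A).$$
Thus $K_0$ measures the separation of compliers from never-takers, and $K_1$ their separation from always-takers.

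The remaining pair of strata governs how well $\pi$ can be estimated. Let $e_a(x)$ and $e_n(x)$ be the conditional probabilities of being an always-taker and a never-taker, and put
$$v=\inf_{B\subset\mathcal X}P\{S\ne 1_B(X)\}=\pi/2+E\min\{e_a(X),e_n(X)\}.$$
The index of precision is
$$\boxed{\ \kappa_n(P)=\min\left\{1,\ \frac{K_0+K_1+\sqrt{v/n}}{\pi}\right\}.\ }\tag{1}$$
Since $v\ge\pi/2$ and $K_s\le n^{-1/2}$,
$$\min\{1,(2n\pi)^{-1/2}\}\le\kappa_n\le3\kappa_{\rm IV},\qquad\text{where }\ \kappa_{\rm IV}=\min\{1,1/(\pi\sqrt n)\}.$$

Under strong monotonicity the index simplifies. Let $\mathrm{FP}(A)$ be the fraction of never-takers with $(X,Y(0))\in A$, and $\mathrm{FN}(A)$ the fraction of compliers with $(X,Y(0))\notin A$. Then $v=\pi/2$, $K_1\le\sqrt{\pi/n}$ and $|q_0(A)-\mathrm{FP}(A)|\le\pi$. Hence
$$\kappa_n\asymp\min\left\{1,\ \frac1{\sqrt{n\pi}}+\inf_A\left[\frac{\sqrt{\mathrm{FP}(A)}}{\pi\sqrt n}+\mathrm{FN}(A)\right]\right\}.\tag{2}$$
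Apart from $n$ and $\pi$, only the ROC curve for compliers against never-takers enters.

The first lemma gives a dual form of $K_s$. It also shows that thresholding $p_s$ is optimal within a factor of two.

**Lemma 1.** Fix $s$. Let $\tau$ be the largest number in $(0,1]$ for which $h=\min(p_s,\tau)$ satisfies $q_s(h^2)\le1/n$, and let $A_\tau=\{p_s>\tau\}$. Then
$$q_s(h)\le K_s\le k_s(A_\tau)\le2q_s(h).$$

*Proof.* For any $A$, the Cauchy–Schwarz inequality on $A$ and the bound $h\le p_s$ on $A^c$ give $q_s(h)\le k_s(A)$. Next,
$$q_s(h)=\tau q_s(A_\tau)+\nu_s(A_\tau^c).$$
If $\tau=1$, then $A_\tau$ is empty and $k_s(A_\tau)=q_s(h)$. Otherwise continuity in $\tau$ gives $1/n=q_s(h^2)\le\tau q_s(h)$. Then $q_s(A_\tau)/n\le q_s(h)^2$, so each term of $k_s(A_\tau)$ is at most $q_s(h)$. ∎

## 3 Synthetic estimation by trimming

### 3.1 The estimator

Let $\epsilon_i=1$ if $Z_i=S_i$, and $\epsilon_i=-1$ otherwise. Every complier has $\epsilon_i=1$, while a noncomplier's sign is a fair coin. Signed sums therefore estimate sums over compliers. With each sum taken over $\{i:S_i=s,\ W_i\in A\}$, define
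$$N_s(A)=\sum 1,\qquad D_s(A)=\sum\epsilon_i,\qquad T_s(A)=\sum\epsilon_i(Y_i-\tfrac12).$$

The analyst specifies a collection of candidates $\mathcal G=(\mathcal A_0,\mathcal A_1,\mathcal B)$. Here $\mathcal A_0$ and $\mathcal A_1$ are nonempty classes of subsets of $\mathcal X\times[0,1]$, and $\mathcal B$ is a nonempty class of subsets of $\mathcal X$.

We say that $\mathcal G$ has *chain number at most $H$* if, for each class and any $n$ points, the index sets picked out by the class can be arranged in $H$ nested families. The upper level sets of $H$ candidate scores have this property. By Sauer's lemma, classes of VC dimension at most $d$ have it with $H=(n+1)^d$. We assume that the index sets depend measurably on the points, and we break ties below by a fixed ordering of index sets.

Choose $\hat B\in\mathcal B$ to minimize $\#\{i:S_i\ne1_B(X_i)\}$, and let $\hat N$ be the minimum. The expected number of compliers per arm, $m=n\pi/2$, is estimated by
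$$\hat m=\sum_i\epsilon_i\,1\{S_i\ne1_{\hat B}(X_i)\}.$$
Under strong monotonicity one can take $\mathcal B=\{\emptyset\}$, and $\hat m$ is then the number of treated subjects.

Given retained sets $\hat A_0$ and $\hat A_1$, put $\hat T=T_1(\hat A_1)-T_0(\hat A_0)$. The *trimmed estimator* $\hat\theta_{\rm tr}$ is the projection of $\hat T/\hat m$ onto $[-1,1]$, or zero if $\hat m=0$.

### 3.2 Bias estimation

We estimate a bound on the trimming bias, namely the number of compliers discarded. Its estimate is $\hat m-D_s(A)$, whose noise can be far smaller than that of the IV numerator. Let $u=\sqrt{2\log(28H/\alpha)}$, and choose $\hat A_s\in\mathcal A_s$ to minimize
$$\hat J_s(A)=4u\sqrt{N_s(A)}+\{\hat m-D_s(A)\}_+ .$$
Write $\hat J_s$ for the minimum. No sample splitting is used.

### 3.3 The interval and the synthetic estimator

Set
$$\hat\delta=4u\sqrt{\hat N}+6u^2,\qquad \hat R=2(\hat J_0+\hat J_1)+7\hat\delta,\qquad u_0=\sqrt{2\log(4/\alpha)}.$$
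Let $\hat I$ be the set of $\vartheta\in[-1,1]$ that satisfy both
$$|\hat T-\hat m\vartheta|\le\hat R\qquad\text{and}\qquad\Big|\sum_i(2Z_i-1)\{Y_i-\tfrac12-\vartheta(S_i-\tfrac12)\}\Big|\le u_0\sqrt n.\tag{3}$$
The second condition is a finite-sample Anderson–Rubin test.

Finally, let $\tilde\theta$ be any preferred estimator, such as a principal-score estimator or that of Agniel et al. (2019). The *synthetic estimator* $\hat\theta_{\rm syn}$ is the point of $\hat I$ closest to $\tilde\theta$. If $\hat I$ is empty, we set $\hat\theta_{\rm syn}=\tilde\theta$.

## 4 Finite-sample behavior

### 4.1 A lower bound at each distribution

**Lemma 2.** Let $P\in\mathcal P$, and let $g_0,g_1$ be bounded functions with $g_s\ge-p_s$. Suppose that the signed measures $g_0q_0$ and $g_1q_1$ have the same $X$-marginal, of total mass $t\ge0$. Then there is $P'\in\mathcal P$ with
$$\nu_s'=\frac{\nu_s+g_sq_s}{1+t},\qquad\lambda_s'=\frac{\lambda_s}{1+t}.$$
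It satisfies
$$\theta(P')=\frac{\pi\theta(P)+q_1(yg_1)-q_0(yg_0)}{\pi+t},\qquad\chi^2(P'\|P)\le\tfrac12\sum_sq_s(g_s^2).$$

*Proof.* The measures $\nu_0'$ and $\nu_1'$ are nonnegative and share their $X$-marginal. Taking $Y(0)$ and $Y(1)$ independent given $X$ defines a complier stratum of mass $(\pi+t)/(1+t)$. The rescaled noncomplier strata supply the remaining mass, and the formula for $\theta(P')$ follows.

The observed likelihood ratio is $(1+G)/(1+t)$, where $G=g_S(W)1\{Z=S\}$. Its variance is at most $EG^2=\frac12\sum_sq_s(g_s^2)$. ∎

**Theorem 1.** Let $P\in\mathcal P$ satisfy Assumption 5. For every $n$ there is $P'\in\mathcal P$ such that
$$\mathrm{TV}(P^n,P'^n)\le\tfrac18,\qquad|\theta(P')-\theta(P)|\ge\frac{\sigma^2\kappa_n(P)}{60},\qquad\kappa_n(P')\lesssim\kappa_n(P).$$
Consequently
$$\ell_n(P)\ge\sigma^2\kappa_n(P)/160,$$
and every estimator errs by at least $\sigma^2\kappa_n(P)/120$ with probability at least $7/16$ under $P$ or under $P'$. If $P$ satisfies strong monotonicity, so does $P'$.

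*Proof.* Let $\eta=1/10$. Conditional expectations indexed by $s$ refer to the law of $W$ given $Z=S=s$, which is proportional to $q_s$. Put $r_s(x,y)=y-E_s[Y\mid X=x]\in[-1,1]$. For each term in (1) we build a pair of alternatives $P^\pm$ using Lemma 2.

*The term $K_s$.* Take $h$ from Lemma 1, let $\bar h(x)=E_s[h\mid X=x]$, and set
$$g_s^\pm=\eta\{-h+\bar h(1\pm r_s)\},\qquad g_{1-s}^\pm=0.$$
This removes some complier mass and replaces it, at the same covariate values, by mass with a tilted outcome distribution. Both $X$-marginals vanish, and $g_s^\pm\ge-p_s$. Jensen's inequality gives $q_s\{(g_s^\pm)^2\}\le9\eta^2/n$. By Assumption 5 and Lemma 1,
$$|\theta(P^+)-\theta(P^-)|=\frac{2\eta\,q_s(\bar h r_s^2)}{\pi}\ge\frac{2\eta\sigma^2q_s(h)}\pi\ge\frac{\eta\sigma^2K_s}\pi .$$

*The term $\sqrt{v/n}$.* Let $\mu$ be the minimum of the $X$-marginals of $q_0$ and $q_1$. Let $f_s\le1$ be its density with respect to the $X$-marginal of $q_s$. The mass of $\mu$ is
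$$w=\pi+E\min(e_a,e_n)\in[v,2v].$$
Set
$$g_0^\pm=\frac{\eta f_0}{\sqrt{nw}},\qquad g_1^\pm=\frac{\eta f_1(1\pm r_1)}{\sqrt{nw}}.$$
This adds new compliers. Both $X$-marginals equal $\eta\mu/\sqrt{nw}$, so $t=\eta\sqrt{w/n}$. Also $\sum_sq_s\{(g_s^\pm)^2\}\le5\eta^2/n$, and
$$\theta(P^+)-\theta(P^-)\ge\frac{2\sigma^2t}{\pi+t}\ge\eta\sigma^2\min\Big\{1,\frac{\sqrt{v/n}}\pi\Big\}.$$

*The choice of $P'$.* One of the three pairs is separated by at least $\eta\sigma^2\kappa_n/3$. One member $P'$ of that pair has a CACE at least half this distance from $\theta(P)$. Lemma 2 gives $\chi^2(P'\|P)\le0.045/n$. The $n$-fold divergence is therefore at most $e^{0.045}-1<1/16$, and the total variation distance is at most $1/8$. Neither construction creates always-takers.

*The index at $P'$.* By Cauchy–Schwarz, $P'(F)\le2P(F)+1/n$ for every event $F$ concerning one observation. Hence $v'\le2v+1/n$ and $q_s'(A)\le2q_s(A)+2/n$. Moreover $\pi'\ge\pi$, and
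$$\nu_s'(A^c)\le\nu_s(A^c)+t-q_s(g_s1_A)\le k_s(A)+\sqrt{v/n}.$$
It follows that $\kappa_n(P')\lesssim\min\{1,\kappa_n(P)+1/(n\pi)\}\lesssim\kappa_n(P)$.

*The consequences.* Under $P$, an honest interval contains both $\theta(P)$ and $\theta(P')$ with probability at least $1-2\alpha-1/8\ge3/8$. This gives the bound on $\ell_n(P)$. The two error probabilities of any test between $P$ and $P'$ sum to at least $7/8$, which gives the claim for estimators. ∎

### 4.2 Inference and mean squared error

Let $\kappa_n^{\mathcal G}(P)$ be the index (1) with the infima defining $K_0$, $K_1$ and $v$ restricted to $\mathcal A_0$, $\mathcal A_1$ and $\mathcal B$. We use a standard maximal inequality.

**Lemma 3.** Let $\epsilon_i$ be independent fair signs and let $|a_i|\le1$. Let $\mathcal I$ be a union of $H$ nested families of subsets of a finite index set, and write $\Sigma(I)=\sum_{i\in I}a_i\epsilon_i$. For $\gamma>0$ and $x,r\ge0$,
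$$P\Big(\max_{I\in\mathcal I}\{|\Sigma(I)|-\gamma|I|/2\}>x\Big)\le2He^{-\gamma x},\tag{4}$$
$$P\Big(\max_{I\in\mathcal I,\ |I|\le r}|\Sigma(I)|>x\sqrt r\Big)\le2He^{-x^2/2}.\tag{5}$$

*Proof.* For one nested family, order the indices so that its members are initial segments. Since $\cosh\gamma\le e^{\gamma^2/2}$, the sequences $\exp(\pm\gamma\sum_{i\le j}a_i\epsilon_i-\gamma^2j/2)$ are nonnegative supermartingales. Ville's inequality and a union bound give (4). For $x,r>0$, inequality (5) follows from (4) with $\gamma=x/\sqrt r$ and threshold $x\sqrt r/2$. The other cases are trivial. ∎

**Theorem 2.** Let $\mathcal G$ have chain number at most $H$. For every $n$ and every $P\in\mathcal P$:

(a) $P(\theta\in\hat I)\ge1-\alpha$, and on this event $|\hat\theta_{\rm syn}-\theta|\le\min\{|\tilde\theta-\theta|,\ |\hat I|\}$.

(b) $E_P|\hat I|\lesssim\min\{u\,\kappa_n^{\mathcal G}(P),\ u_0\,\kappa_{\rm IV}\}$.

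(c) $\{E_P(\hat\theta_{\rm tr}-\theta)^2\}^{1/2}\lesssim u\,\kappa_n^{\mathcal G}(P)$.

*Proof.* Let $\mathcal F$ be the $\sigma$-field generated by $(C_i,X_i,S_i,Y_i)_{i\le n}$. A noncomplier's treatment and outcome do not depend on assignment. Given $\mathcal F$, the noncompliers' $\epsilon_i$ are therefore independent fair signs. Both $\hat\delta$ and the index set picked out by $\hat B$ are $\mathcal F$-measurable.

Let $m_s$ be the number of compliers with $S_i=s$, and let $M=m_0+m_1$. Let $U_s(A)$ be the number of those $m_s$ compliers with $W_i\notin A$. Write $\xi_s(A)$ and $\zeta_s(A)$ for the noncompliers' contributions to $D_s(A)$ and $T_s(A)$. Then
$$D_s(A)=m_s-U_s(A)+\xi_s(A).\tag{6}$$
With $V=\sum_iC_i(2Z_i-1)(Y_i-\frac12)$, we also have
$$|\hat T-V|\le\sum_{s}\big\{U_s(\hat A_s)/2+|\zeta_s(\hat A_s)|\big\}.\tag{7}$$

*Step 1: the complier count.* Put $L(B)=\sum_iC_i(2Z_i-1)1_B(X_i)$. The compliers' contribution to $\hat m$ is $m_*=m_1-L(\hat B)$, and $m_*\le\hat N$. Also $m_0=m_1-L(\mathcal X)$.

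Apply (5) given $(C_i,X_i)_{i\le n}$, adding $\mathcal X$ to each nested family, and apply it again to a single set given $\mathcal F$. Outside an event of probability at most $(2H+2)e^{-u^2/2}$,
$$\max_{B\in\mathcal B\cup\{\mathcal X\}}|L(B)|\le u\sqrt M,\qquad|\hat m-m_*|\le u\sqrt{\hat N}.$$
Then $M\le2\hat N+3u\sqrt M$, so $\sqrt M\le\sqrt{2\hat N}+3u$. Consequently
$$|\hat m-m_s|\le u\sqrt{\hat N}+2u\sqrt M\le\hat\delta,\qquad s=0,1.\tag{8}$$

*Step 2: the selected sets.* Define the $\mathcal F$-measurable quantities
$$J_s(A)=4u\sqrt{N_s(A)}+U_s(A),\qquad J_s^*=\hat\delta+\min_{A\in\mathcal A_s}J_s(A).$$
Call $A\in\mathcal A_s$ *small* if $4u\sqrt{N_s(A)}\le2J_s^*$. Apply (5) given $\mathcal F$, with $r=(J_s^*/2u)^2$. Outside an event of probability at most $8He^{-u^2/2}$, for both $s$ and all small $A$,
$$|\xi_s(A)|\le J_s^*/2,\qquad|\zeta_s(A)|\le J_s^*/4.$$
By (6) and (8), every small $A$ then satisfies
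$$|\hat J_s(A)-J_s(A)|\le\hat\delta+J_s^*/2.$$

A minimizer of $J_s$ is small, so $\hat J_s\le3J_s^*/2$. Since $4u\sqrt{N_s(\hat A_s)}\le\hat J_s$, the selected set $\hat A_s$ is also small. Therefore
$$J_s^*-\hat\delta\le J_s(\hat A_s)\le\hat J_s+\hat\delta+J_s^*/2.$$
This bounds the unobserved scale by observed quantities: $J_s^*\le2\hat J_s+4\hat\delta$. Substituting back,
$$U_s(\hat A_s)\le2\hat J_s+3\hat\delta,\qquad|\zeta_s(\hat A_s)|\le\hat J_s/2+\hat\delta.\tag{9}$$

*Step 3: coverage.* Given $(C_i)_{i\le n}$, the variable $V$ is a sum of $M$ independent terms in $[-\frac12,\frac12]$, each with mean $\theta/2$. By Hoeffding's inequality, $|V-M\theta/2|\le u\sqrt M/2$ outside an event of probability at most $2e^{-u^2/2}$. By (8), $u\sqrt M/2\le\hat\delta/4$ and $|\hat m-M/2|\le\hat\delta$. Combining these bounds with (7) and (9),
$$|\hat T-\hat m\theta|\le\tfrac32(\hat J_0+\hat J_1)+5\hat\delta+\hat\delta/4+\hat\delta\le\hat R.$$
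The excluded events have total probability at most $14He^{-u^2/2}=\alpha/2$.

At $\vartheta=\theta$, the terms in the second condition of (3) lie in $[-1,1]$ and have mean zero. That condition therefore fails with probability at most $\alpha/2$. This proves coverage. Projection onto an interval containing $\theta$ cannot increase the distance to $\theta$, and it leaves a distance of at most the interval's length. This proves (a).

*Step 4: length.* Let $\rho$ be the second entry in the minimum defining $\kappa_n^{\mathcal G}$, and put $\Lambda=un\pi\rho$. If $u\rho>1$, the bounds involving $\kappa_n^{\mathcal G}$ are trivial, so suppose $u\rho\le1$. Because $\rho\ge(2n\pi)^{-1/2}$ and $u\ge2$,
$$\Lambda\ge u\sqrt{n\pi/2}\ge u^2/2\ge u.$$

We use two elementary moment bounds. A binomial variable $N$ has $\|\sqrt N\|_4\le\sqrt{EN+1}$. A sum of independent terms in $[-1,1]$ whose second moments total $w$ lies within $O(\sqrt w+1)$ of its mean in $L^4$.

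For each fixed $B\in\mathcal B$, $\hat N$ is at most a binomial variable with mean $nP\{S\ne1_B(X)\}$. The two moment bounds thus give
$$u\|\sqrt{\hat N}\|_4+u\|\sqrt M\|_4+\|m_s-m\|_4\lesssim\Lambda .$$
Integrating the conditional tail bounds used in Step 1 gives $\|\hat m-m_*\|_4\lesssim\|\sqrt{\hat N}\|_4$ and $\|L(\hat B)\|_4\lesssim u\|\sqrt M\|_4$. Hence
$$\|\hat m-m\|_4+\|\hat\delta\|_4\lesssim\Lambda.$$

For fixed $A\in\mathcal A_s$ we have $EN_s(A)\le nq_s(A)$ and $m-ED_s(A)=n\nu_s(A^c)/2$. Also
$$\hat J_s\le4u\sqrt{N_s(A)}+|\hat m-m|+|D_s(A)-ED_s(A)|+n\nu_s(A^c)/2.$$
Taking $L^4$ norms and then the infimum over $A$ gives $\|\hat J_s\|_4\lesssim\Lambda$. Thus $E\hat R\lesssim\Lambda$.

Any set of the form $\{\vartheta\in[-1,1]:|T-m'\vartheta|\le R\}$ has length at most $4(R+|m'-m|)/m$. To see this, treat the cases $|m'-m|\le m/2$ and $|m'-m|>m/2$ separately. The first condition in (3) now yields $E|\hat I|\lesssim\Lambda/m\lesssim u\rho$.

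The second condition has $R=u_0\sqrt n$ and $m'=\frac12\sum_i\epsilon_i$, with $E|m'-m|\le\sqrt n/2$. Together with $|\hat I|\le2$, it yields $E|\hat I|\lesssim u_0\kappa_{\rm IV}$. This proves (b).

*Step 5: mean squared error.* The same two cases give
$$|\hat\theta_{\rm tr}-\theta|\lesssim\big(|\hat T-V|+|V-m\theta|+|\hat m-m|\big)/m.$$
Here $\|V-m\theta\|_2\le\sqrt{n\pi}\lesssim\Lambda$. By (6),
$$U_s(\hat A_s)\le\hat J_s+|\hat m-m_s|+|\xi_s(\hat A_s)|.$$
In view of (7), it remains to bound $\xi_s(\hat A_s)$ and $\zeta_s(\hat A_s)$ in $L^2$.

Take $\gamma=u^2/\Lambda$ and put $\Xi=\max_{A\in\mathcal A_s}\{|\xi_s(A)|-\gamma N_s(A)/2\}_+$. Inequality (4), applied given $\mathcal F$, shows that $\|\Xi\|_2\lesssim\log(2H)/\gamma\lesssim\Lambda$. Since $16u^2N_s(\hat A_s)\le\hat J_s^2$,
$$\|\xi_s(\hat A_s)\|_2\le\|\Xi\|_2+\frac{\|\hat J_s\|_4^2}{32\Lambda}\lesssim\Lambda.$$
The same argument applies to $\zeta_s$, which proves (c). ∎

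Part (a) supplies the kind of robustness that synthetic estimation seeks. With probability at least $1-\alpha$, $\hat\theta_{\rm syn}$ is at least as accurate as $\tilde\theta$. On the same event its error is at most $|\hat I|$, however biased $\tilde\theta$ may be.

**Corollary 1.** For every $n$ and every $P\in\mathcal P$ satisfying Assumption 5,
$$\sigma^2\kappa_n(P)/160\ \le\ \ell_n(P)\ \lesssim\ \sqrt{\log(1/\alpha)}\;\kappa_n(P).$$
In particular, along laws $P_n$ with a common $\sigma$, honest intervals with vanishing expected length exist if and only if $\kappa_n(P_n)\to0$.

*Proof.* The lower bound is Theorem 1. For the upper bound, let $\mathcal A_s$ contain only the set from Lemma 1, and let $\mathcal B$ contain only $\{e_a>e_n\}$. Then $H=1$ and $\kappa_n^{\mathcal G}(P)\le2\kappa_n(P)$. Apply Theorem 2. ∎

The interval in this proof is tailored to $P$. The next result gives single procedures that work over large classes of laws.

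**Corollary 2.** Suppose that $\mathcal A_s$ contains the sets $\{p_s>\tau\}$, $0<\tau\le1$, for $s=0,1$, and that $\mathcal B$ contains $\{e_a>e_n\}$. Then $E_P|\hat I|$ and the root MSE of $\hat\theta_{\rm tr}$ are both $\lesssim u\kappa_n(P)$. In particular:

(a) Without covariates, one procedure attains $\sqrt{\log(1/\alpha)}\,\kappa_n(P)$ at every $P\in\mathcal P$ for which each $p_s$ is monotone in $y$, in either direction.

(b) If the required sets belong to given classes of VC dimension at most $d$, the factor $u$ is $O(\sqrt{d\log(n+1)+\log(1/\alpha)})$.

*Proof.* Lemma 1 gives $\kappa_n^{\mathcal G}\le2\kappa_n$. For (a), use the half-lines together with the empty and full sets. These form two nested families. For (b), use Sauer's lemma. ∎

The index also shows when the IV rate is already optimal. If $E\min(e_a,e_n)\ge v_0$, then $\kappa_n\ge\sqrt{v_0}\,\kappa_{\rm IV}$. Strong monotonicity, which Agniel et al. (2019) adopt for convenience, can thus make a difference to the attainable rate.

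Similarly, suppose $p_0\le\Gamma\pi$. Every $A$ then has $\nu_0(A^c)\ge\pi/2$ or $q_0(A)\ge1/(2\Gamma)$, so $\kappa_n\ge\kappa_{\rm IV}/(2\sqrt\Gamma)$. Under Assumption 5, a large gain requires compliers to be strongly concentrated in $(X,Y(0))$.

### 4.3 The cost of many candidates

**Theorem 3.** Let $n\ge1$, $H\ge2$ and $0<\pi\le a\le1/2$, and put
$$\Delta=\min\Big\{\kappa_{\rm IV},\ \sqrt{\log H}\cdot\frac{\sqrt{a/n}}{\pi}\Big\}.$$
There are a collection $\mathcal G$ of chain number at most $H$ and a finite family $\mathcal Q\subset\mathcal P$ with the following properties. Every $P\in\mathcal Q$ has complier share $\pi$, no covariates and no always-takers. It satisfies Assumption 5 with $\sigma^2=1/24$, and $\kappa_n^{\mathcal G}(P)\le4\sqrt{a/n}/\pi$. For every estimator $\hat\theta$ and every honest interval $I$,
$$\max_{P\in\mathcal Q}P(|\hat\theta-\theta|\ge\Delta/60)\ge3/8,\qquad\max_{P\in\mathcal Q}E_P|I|\ge\Delta/120.$$

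*Proof.* Choose sets $F_0,\dots,F_H\subset[0,1]$ of Lebesgue measure $a$ that are independent of one another and of the partition of $[0,1]$ into thirds. They can be obtained by repeatedly splitting every cell of the current partition in the ratio $a:1-a$. Let $O_-=[0,1/3]$, $O_+=[2/3,1]$ and $t=\pi\Delta/10$.

Never-takers' outcomes and compliers' treated outcomes are uniform on $[0,1]$. Under $P_j^\pm$, $1\le j\le H$, the measure $\nu_0$ has density
$$\frac{\pi-t}{a}1_{F_0}+\frac{3t}a1_{F_j\cap O_\pm}.$$
These laws form $\mathcal Q$. The control outcome has density at least $1/2$, so Assumption 5 holds with $\sigma^2=1/24$.

Take $\mathcal A_0=\{F_0\cup F_j:1\le j\le H\}$, $\mathcal A_1=\{[0,1]\}$ and $\mathcal B=\{\emptyset\}$. Under $P_j^\pm$, the set $F_0\cup F_j$ carries all of $\nu_0$ and has $q_0$-mass at most $3a$. This gives the stated bound on $\kappa_n^{\mathcal G}$. The CACE under any $P_j^-$ exceeds that under any $P_k^+$ by at least $t/(3\pi)=\Delta/30$.

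Let $P_*$ be the law obtained by replacing the second term of the density with the constant $t$. Its control density $f_*$ is at least $1/2$ and depends only on $1_{F_0}$. Fix a sign, and put $h_j=t(3\cdot1_{F_j\cap O_\pm}/a-1)$. By independence,
$$0\le\frac12\int\frac{h_jh_k}{f_*}\le\int h_jh_k\le\begin{cases}2t^2,&j\ne k,\\ 3t^2/a,&j=k.\end{cases}$$
Let $\bar P^\pm=H^{-1}\sum_j(P_j^\pm)^n$. Since $nt^2\le\min(1,a\log H)/100$, the usual second-moment calculation for mixtures gives
$$\chi^2(\bar P^\pm\|P_*^n)=\frac1{H^2}\sum_{j,k}\Big\{\Big(1+\frac12\int\frac{h_jh_k}{f_*}\Big)^n-1\Big\}\le e^{0.02}-1+\frac{H^{0.03}-1}H<\frac1{16}.$$
The last step uses $H^{0.03}-1\le0.03(H-1)$. Hence $\mathrm{TV}(\bar P^+,\bar P^-)\le1/4$.

An estimator with error below $\Delta/60$ identifies the sign, which gives the first claim. Under $\bar P^+$, an honest interval meets both groups of CACE values with probability at least $1-2\alpha-1/4\ge1/4$. This gives the second. ∎

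For fixed $\alpha$, the bound in Theorem 2(b) is therefore sharp across the whole range between the two classical rates. Taking $a=\pi$ and $H$ large also shows that no single procedure attains $\kappa_n$ throughout $\mathcal P$. Some restriction on the scores, such as those in Corollary 2, is needed for efficiency. None is needed for coverage.

## 5 Examples

### 5.1 A compliance effect without covariates

Suppose that there are no covariates or always-takers. Never-takers' outcomes are uniform on $[0,1/2]$. Compliers have $Y(1)$ uniform on $[0,1]$ and $Y(0)$ uniform on $[c,c+1/4]$, where $c\in[1/2,3/4]$ is unknown. Let $n\pi\to\infty$ and $n\pi^2\to0$.

The set $\{y>1/2\}$ has $\mathrm{FP}=\mathrm{FN}=0$. By Theorem 2, the half-line procedure of Corollary 2(a) has root MSE and expected length $O(1/\sqrt{n\pi})$. It does not need to know where the two supports separate.

In contrast, no function of the counts and mean outcomes in the $(Z,S)$ cells is consistent at both $c=1/2$ and $c=3/4$. To see this, condition on the strata and assignments. The change in $c$ only shifts the sum of the control outcomes, by $m_0/4=O_p(n\pi)$. That sum includes about $n/2$ independent uniform variables, whose total has a unimodal density with maximum $O(n^{-1/2})$. The total variation distance caused by the shift is therefore $O_p(\pi\sqrt n)\to0$, while $\theta$ changes by $1/4$.

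The IV, per-protocol and as-treated estimators are all functions of these cell summaries. In this example, reducing the data to those candidate estimates discards the information needed for consistency.

### 5.2 A Gaussian compliance effect

We next take a version of the illustrative model in Section 2.4 of Agniel et al. (2019). There are no always-takers, and
$$X\mid C\sim N(C\beta,I_d),\qquad Y^*=\alpha_cC+\theta^*S+\varepsilon,$$
where $\varepsilon\sim N(0,1)$ is independent noise and $d$ and $\theta^*$ are fixed. The recorded outcome is $Y^*$ clipped to $[-\log n,\log n]$. Honesty refers to the full nonparametric model with this outcome range. Calibrate the parameters as
$$\pi=n^{-b},\qquad\|\beta\|^2+\alpha_c^2=2r\log n,$$
with $b\in(0,1)$ and $r\ge0$ fixed.

**Proposition 1.** In this model $\ell_n=n^{-\omega(b,r)+o(1)}$, where
$$\omega(b,r)=\begin{cases}(1/2-b)_+,&r\le\max\{1/2-b,\ 2b-1\},\\[2pt] \min\big\{(1-b)/2,\ (\sqrt{2r+1-2b}-\sqrt r)^2\big\},&\text{otherwise.}\end{cases}$$
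The procedure based on half-spaces attains this exponent without knowing any of the parameters.

*Proof.* Rescale the outcome to $[0,1]$. For large $n$, Assumption 5 holds with $\sigma^2\asymp(\log n)^{-2}$. Half-spaces, together with the empty and full sets, give $\log H=O(\log n)$. By Theorems 1 and 2, it suffices to find the exponents of $\kappa_n$ and $\kappa_n^{\mathcal G}$.

Clipping changes all probabilities by less than any power of $1/n$. Up to this error, the Neyman–Pearson lemma shows that the infimum in (2) is the same over half-spaces as over all sets, and equals
$$\inf_z\Big\{n^{b-1/2}\sqrt{1-\Phi(z)}+\Phi\big(z-\sqrt{2r\log n}\big)\Big\}.$$
At $z=x\sqrt{2\log n}$ the two terms are $n^{-f(x)+o(1)}$ and $n^{-g(x)+o(1)}$, where
$$f(x)=1/2-b+x_+^2/2,\qquad g(x)=(\sqrt r-x)_+^2.$$
The terms are monotone in opposite directions, so the infimum has exponent $\sup_x\min\{f(x),g(x)\}$.

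This supremum is $1/2-b$ if $r\le1/2-b$, and zero if $r\le2b-1$. Otherwise $f$ and $g$ cross at $x=2\sqrt r-\sqrt{2r+1-2b}\in(0,\sqrt r)$, where their common value is $(\sqrt{2r+1-2b}-\sqrt r)^2$. The term $(n\pi)^{-1/2}$ in (2) caps the exponent at $(1-b)/2$. ∎

The compliance effect $\alpha_c$ enters exactly as an additional predictive covariate would. For $b>1/2$, where the IV rate does not tend to zero, polynomial accuracy is possible precisely when $r>2b-1$. The same boundary appears in the work of Meinshausen and Rice (2006) on estimating the proportion of false null hypotheses. Once $\sqrt r\ge\sqrt b+\sqrt{(1-b)/2}$, the exponent is the one available when compliance status is observed.

## 6 Conclusion

In a fair-coin experiment with a bounded outcome and residual variances bounded away from zero, the precision that the IV assumptions allow has the order of the index (1). When compliers are rare, this can be smaller than the IV rate by an unbounded factor. The gain comes from estimating how many compliers a trimming rule discards, which can be much easier than estimating the bias of a candidate estimator. Trimming on the outcome is legitimate, and it turns a compliance effect into a source of precision.

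The results concern orders of magnitude. The constants in Section 3 are conservative, and we have not studied numerical performance. The lower bound weakens as $\sigma\to0$, where regression adjustment offers gains that the index does not record. Sharp constants, heavy-tailed outcomes and observational studies with unknown assignment probabilities are not treated here.
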